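# Linear convergence on average of shrinking projection methods under an error bound in finite dimensions

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H09, 47J25, 52A20, 90C25

**Keywords:** Quasi-ϕ-nonexpansive mapping; Equilibrium problem; Shrinking projection method; Rate of convergence; Cutting-plane method

**Abstract.** We study the speed of the shrinking projection method for a finite family of quasi-ϕ-nonexpansive mappings and an equilibrium problem. We assume that the normals of the cuts lie in a fixed finite-dimensional space and that the depth of each cut is at least a fixed fraction of the distance to the solution set. In a Euclidean space the usual linear error bound suffices. We prove that the number of iterations needed for accuracy $\varepsilon$, averaged over the anchor point, is $O(\log(1/\varepsilon))$, whatever the shape of the solution set. If the space is finite-dimensional and the norm and solution set are semialgebraic, convergence is linear for almost every anchor. For general solution sets it can fail to be linear on a set of anchors of positive measure, even in the plane. In fixed dimension and without any error bound, logarithmic average bounds also hold for Kelley's method under a random linear perturbation, and for the fully corrective Frank–Wolfe method for projecting a random point onto a compact convex set.

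## 1. Introduction and preliminaries

Let $E$ be a real reflexive, smooth and strictly convex Banach space. Its normalized duality mapping $J:E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a bijection. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 ,$$
so that
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2. \tag{1.1}$$
For a nonempty closed convex set $C$, Alber's generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$ [1]. In a Hilbert space $\phi(x,y)=\|x-y\|^2$, and $\Pi_C$ is the metric projection $P_C$.

A mapping $T:C\to C$ is *quasi-ϕ-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\phi(w,Tx)\le\phi(w,x)$ for $w\in F(T)$ and $x\in C$. For a bifunction $f:C\times C\to\mathbb R$, write
$$EP(f)=\{p\in C: f(p,y)\ge0\ \ \forall y\in C\}.$$
We use the customary conditions, for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
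- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Hybrid projection methods go back to Haugazeau [2]. The shrinking version, which keeps every half-space that it generates, was studied by Takahashi, Takeuchi and Kubota [3]. For Banach space versions of these methods see [4–6]. Qin, Cho and Kang [7] considered the following scheme, whose starting point $x_0\in E$ we call the *anchor*:
$$\begin{cases}
C_1=C,\quad x_1=\Pi_{C_1}x_0,\\
y_n=J^{-1}\big(\alpha_{n,0}Jx_n+\sum_{i=1}^N\alpha_{n,i}JT_ix_n\big),\\
u_n\in C,\quad f(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\ge0\quad\forall y\in C,\\
H_n=\{z\in E:\phi(z,u_n)\le\phi(z,x_n)\},\\
C_{n+1}=C_n\cap H_n,\quad x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{cases}\tag{Υ}$$
Throughout, the parameters satisfy their conditions: $\alpha_{n,i}\in(0,1)$, $\sum_{i=0}^N\alpha_{n,i}=1$, $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ for $1\le i\le N$, and $r_n\ge a>0$. We write $\mathcal F=\bigcap_{i=1}^NF(T_i)\cap EP(f)$.

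**Theorem QCK** ([7]). *Suppose that $E$ is uniformly smooth and strictly convex and has the Kadec–Klee property. If $f$ satisfies* (A1)–(A4)*, the $T_i$ are closed and quasi-ϕ-nonexpansive, and $\mathcal F\neq\emptyset$, then* (Υ) *converges strongly to $\Pi_{\mathcal F}x_0$.*

This theorem gives no rate. The closest quantitative result known to us is due to Pang.

**Theorem P** ([8, Theorem 4.8]). *Let a nonempty set $F\subset\mathbb R^d$ be given by finitely many convex inequalities. Suppose that the distance from any point to $F$ is at most a fixed multiple of its distance to the farthest subgradient half-space. For $x_0\notin F$, Haugazeau's method with these half-spaces satisfies*
$$\|P_Fx_0-x_0\|^2-\|x_n-x_0\|^2=O(1/n),\qquad\|x_n-P_Fx_0\|=O(1/\sqrt n).$$

Pang also shows that the order $1/n$ occurs for Haugazeau's method, which keeps only two half-spaces. For a method that keeps all of them, he proves finite termination when the sets are locally cones and the anchor satisfies an interiority condition [9, Theorem 3.5]. Ordinary projection methods converge linearly under an error bound [10], but they need not find the nearest solution. This leads to the following question.

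**Question 1.1.** In finite dimensions, does a linear error bound make (Υ) converge linearly, with no assumption on the shape of $\mathcal F$?

The same issue arises for other methods that keep all their past information. For Kelley's cutting-plane method [11] in $\mathbb R^d$, the standard general bound is $O(\varepsilon^{-d})$ iterations [12, Proposition 1]. The usual linear rates for the fully corrective Frank–Wolfe method [13] need additional geometry, such as polyhedrality [14]. See [15] for a sublinear lower bound for that method in high dimension, and [16] for logarithmic oracle bounds obtained with a different algorithm.

In this paper we answer Question 1.1. In Euclidean spaces the answer is affirmative on average over the anchor (Theorem 2.1 and Corollary 2.3). It can nevertheless be negative for a set of anchors of positive measure (Theorem 2.5). The affirmative result holds in every reflexive, smooth and strictly convex space, provided that the normals of the cuts lie in a finite-dimensional subspace and the error bound is expressed by the depth of the cuts. Corollaries 2.6 and 2.7 give the corresponding average bounds for Kelley's method and for the fully corrective Frank–Wolfe method for nearest points.

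The main tool is Lemma 1.4. Its proof adapts the cap covering technique of Ewald, Larman and Rogers [17] and Bárány and Larman [18]. Averaging over perturbations of an arbitrary instance follows Spielman and Teng [19]. Generic linear perturbations of semialgebraic convex programs were studied in [20].

We need three lemmas. The first two are known.

**Lemma 1.2** ([1]; [7, Lemma 1.6]). *For $x\in E$ and $y\in C$,*
$$\phi(y,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(y,x).$$
*The fixed point set of a quasi-ϕ-nonexpansive self-mapping of $C$ is closed and convex.*

**Lemma 1.3** ([5]; [7, Lemma 1.7]). *Let $f$ satisfy* (A1)–(A4) *and let $r>0$. For each $x\in E$ there is exactly one point $S_rx\in C$ such that*
$$f(S_rx,y)+\tfrac1r\langle y-S_rx,JS_rx-Jx\rangle\ge0\quad\forall y\in C.$$
*The set $EP(f)=F(S_r)$ is closed and convex. For $x,y\in E$ and $w\in EP(f)$,*
$$\langle S_rx-S_ry,JS_rx-JS_ry\rangle\le\langle S_rx-S_ry,Jx-Jy\rangle,$$
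$$\phi(w,S_rx)+\phi(S_rx,x)\le\phi(w,x).$$

Let $V\subset E^*$ be a subspace of finite dimension $d\ge1$, with Lebesgue measure $|\cdot|$, and put $B_\sigma=\{\theta\in V:\|\theta\|\le\sigma\}$. The symbols $\mathbb E$ and $\mathbb P$ refer to a point $\theta$ uniformly distributed in $B_\sigma$. We bound every random quantity by a Borel function, so these symbols may be read as outer expectation and outer probability.

Let $X\subset E$ be nonempty and bounded, and let $g:X\to\mathbb R$ be bounded below. For $x\in X$ and $\theta\in V$, define
$$G(x,\theta)=g(x)-\langle x,\theta\rangle-\inf_{y\in X}\big(g(y)-\langle y,\theta\rangle\big). \tag{1.2}$$
The function $G(x,\cdot)$ is nonnegative, convex and continuous. The difference $G(y,\cdot)-G(x,\cdot)$ is affine, with linear part $\langle x-y,\cdot\rangle$.

Fix $M,\lambda>0$. A *$\delta$-chain at $\theta$* is a finite sequence of pairs $(x_i,e_i)\in X\times B_M$ such that
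$$G(x_i,\theta)\le\delta,\qquad G(x_i,\theta+e_i)\le\delta,\qquad \langle x_i-x_j,e_i\rangle\ge\lambda\delta\quad(i<j). \tag{1.3}$$
Put
$$\tau=8d+8,\qquad c(d,\lambda)=\big[2d\tau(1+2\tau^2/\lambda)\big]^d .$$

**Lemma 1.4.** *For all $\delta,\sigma>0$ there is a Borel function $w:B_\sigma\to[0,\infty]$ such that every $\delta$-chain at $\theta\in B_\sigma$ has length at most $w(\theta)$, and*
$$\mathbb E\,w\le c(d,\lambda)(1+M/\sigma)^d .$$
*In particular, this bound does not depend on $\delta$, $X$ or $g$.*

**Proof.** Put $U=B_{\sigma+M}$ and consider the compact convex sets
$$\Sigma(x,t)=\{\zeta\in U:G(x,\zeta)\le t\delta\}.$$
Let $X_1$ be the set of those $x\in X$ with $\Sigma(x,1)\ne\emptyset$. If $\zeta_0\in\Sigma(x,1)$ and $t\ge2$, convexity gives
$$\zeta_0+\frac{\Sigma(x,t)-\zeta_0}{t-1}\subset\Sigma(x,2). \tag{1.4}$$
The sets $\Sigma(x,t)$ increase to $U$, so $\Sigma(x,2)$ has nonempty interior for $x\in X_1$. By John's theorem [21] there are a point $c_x$ and an ellipsoid $\mathcal E_x$ centered at $0$ such that
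$$c_x+\mathcal E_x\subset\Sigma(x,2)\subset c_x+d\,\mathcal E_x .$$
Call $K_x=c_x+\frac12\mathcal E_x$ the *core* of $x$. By (1.4),
$$|\Sigma(x,\tau)|\le(2d\tau)^d|K_x|. \tag{1.5}$$

First, we compare two points $x,y\in X_1$ whose cores have a common point $\eta$. Let $\zeta\in\Sigma(x,2)$. Since $\zeta-\eta\in(d+\frac12)\mathcal E_x$, the point
$$\eta'=\eta-\frac{\zeta-\eta}{2d+1}$$
lies in $c_x+\mathcal E_x\subset\Sigma(x,2)$. The affine function $\ell=G(y,\cdot)-G(x,\cdot)$ is at least $-2\delta$ on $\Sigma(x,2)$, and $\ell(\eta)\le2\delta$. Hence
$$-2\delta\le\ell(\zeta)=(2d+2)\ell(\eta)-(2d+1)\ell(\eta')\le(8d+6)\delta .$$
It follows that
$$\Sigma(x,2)\subset\Sigma(y,\tau), \tag{1.6}$$
and that the oscillation of $\ell$ on $\Sigma(x,2)$ is at most $\tau\delta$. By symmetry the same oscillation bound holds on $\Sigma(y,2)$.

Define a seminorm on $E$ by
$$\|v\|_y=\sup\{\langle v,\zeta-\zeta'\rangle:\zeta,\zeta'\in\Sigma(y,\tau)\}.$$
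Its kernel is the annihilator of $V$, so it induces a norm on a space of dimension $d$. The oscillation bound and (1.4), applied to $y$, give
$$\|x-y\|_y\le\tau^2\delta. \tag{1.7}$$

Next, choose a maximal set $Y\subset X_1$ whose cores are pairwise disjoint. It is countable, and $\sum_{y\in Y}|K_y|\le|U|$. Define
$$w=(1+2\tau^2/\lambda)^d\sum_{y\in Y}\mathbf 1_{\Sigma(y,\tau)} .$$
By (1.5), $\int_Uw\le c(d,\lambda)|U|$. Division by $|B_\sigma|$ gives the asserted mean.

Finally, consider a $\delta$-chain at $\theta\in B_\sigma$. Each $x_i$ belongs to $X_1$. By maximality we can assign to each index $i$ a point $y\in Y$ whose core meets $K_{x_i}$. By (1.3) and (1.6), both $\theta$ and $\theta+e_i$ lie in $\Sigma(y,\tau)$. If $i<j$ are assigned to the same $y$, then
$$\|x_i-x_j\|_y\ge\langle x_i-x_j,e_i\rangle\ge\lambda\delta .$$
In view of (1.7), comparison of the volumes of balls shows that at most $(1+2\tau^2/\lambda)^d$ indices are assigned to $y$. Only points $y$ with $\theta\in\Sigma(y,\tau)$ occur. Thus the length of the chain is at most $w(\theta)$. □

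## 2. Main results

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of a reflexive, smooth and strictly convex Banach space $E$. Let $f$ satisfy* (A1)–(A4)*, let $T_1,\dots,T_N:C\to C$ be quasi-ϕ-nonexpansive, and assume that $\mathcal F\ne\emptyset$. Fix $\bar x\in E$, $\sigma>0$ and a subspace $V\subset E^*$ of finite dimension $d\ge1$. For $\theta\in B_\sigma$, run* (Υ) *with the anchor*
$$x_0=J^{-1}(J\bar x+\theta),$$
*and put $p=\Pi_{\mathcal F}x_0$. Suppose that there is $\kappa>0$ such that, for all $\theta\in B_\sigma$ and $n\ge1$,*

- (H1) $Jx_n-Ju_n\in V$;
- (H2) $\operatorname{dist}(x_n,H_n)\ge\kappa\operatorname{dist}(x_n,\mathcal F)$.

*Put*
$$\rho=2(\|\bar x\|+\sigma)+\operatorname{dist}(0,\mathcal F),\qquad A=c(d,\kappa/4)(1+4\rho/\sigma)^d .$$
*Then the following statements hold.*

(a) *For an integer $L\ge0$, let $n_L$ be the supremum of the indices $n\ge1$ with $\phi(p,x_n)>32\rho^22^{-L}$, or $0$ if there are none. Then*
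$$\mathbb E\,n_L\le AL .$$

(b) *For every $n\ge1$ and $\eta\in(0,1)$,*
$$\mathbb P\big\{\phi(p,x_n)>64\rho^2\,2^{-\eta n/A}\big\}\le\eta .$$

(c) *Let $\gamma>1$. For almost every $\theta$, we have $\phi(p,x_n)\le\exp(-n/\log^\gamma n)$ for all large $n$.*

(d) *If $E$ is finite-dimensional and both its norm and $\mathcal F$ are semialgebraic, then $\limsup_n\phi(p,x_n)^{1/n}<1$ for almost every $\theta$.*

**Proof.** First, we record the basic properties of the scheme. Put $T_0=I$. For $w\in\mathcal F$, the definition of $y_n$ gives the identity
$$\sum_{i=0}^N\alpha_{n,i}\phi(w,T_ix_n)=\phi(w,y_n)+\sum_{i=0}^N\alpha_{n,i}\phi(y_n,T_ix_n).$$
Its left side is at most $\phi(w,x_n)$. Since $u_n=S_{r_n}y_n$, Lemma 1.3 yields
$$\phi(w,x_n)-\phi(w,u_n)\ge\phi(u_n,y_n)+\sum_{i=0}^N\alpha_{n,i}\phi(y_n,T_ix_n). \tag{2.1}$$
Thus $\mathcal F\subset H_n$. Moreover,
$$\phi(z,u_n)-\phi(z,x_n)=\phi(x_n,u_n)+2\langle z-x_n,Jx_n-Ju_n\rangle. \tag{2.2}$$
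Hence $H_n$ is a closed half-space or the whole space, and the scheme is well defined.

The numbers $\phi(x_n,x_0)$ are nondecreasing, and $\phi(x_n,x_0)\le\phi(p,x_0)\le\phi(w,x_0)$ for $w\in\mathcal F$. By (1.1), $p$ and all the $x_n$ lie in
$$X=\{x\in E:\|x\|\le\rho\}.$$

Next, we introduce an exact penalty. Put $M=4\rho$. If $x\in X$, then $\operatorname{dist}(x,\mathcal F)\le2\rho$, and the point of $\mathcal F$ nearest to $x$ has norm at most $3\rho$. The function $\frac12\phi(\cdot,x_0)$ is $M$-Lipschitz on the ball of radius $3\rho$. Therefore
$$\tfrac12\phi(p,x_0)-\tfrac12\phi(x,x_0)\le M\operatorname{dist}(x,\mathcal F)\qquad(x\in X). \tag{2.3}$$
Take
$$g(x)=\tfrac12\phi(x,\bar x)+2M\operatorname{dist}(x,\mathcal F),$$
which does not depend on $\theta$. By (2.3), the infimum in (1.2) is attained at $p$, and
$$G(x,\theta)=\tfrac12\phi(x,x_0)-\tfrac12\phi(p,x_0)+2M\operatorname{dist}(x,\mathcal F)\ge M\operatorname{dist}(x,\mathcal F). \tag{2.4}$$
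For the iterates we also have
$$G(x_n,\theta)\le2M\operatorname{dist}(x_n,\mathcal F)\le16\rho^2. \tag{2.5}$$
Lemma 1.2, (2.3) and (2.4) show that, for $1\le j\le n$,
$$\phi(p,x_n)\le\phi(p,x_0)-\phi(x_n,x_0)\le\phi(p,x_0)-\phi(x_j,x_0)\le2G(x_j,\theta). \tag{2.6}$$

Next, we show that the iterates at each scale form a chain. For $k\ge0$ put
$$\delta_k=16\rho^22^{-k},\qquad I_k=\{n\ge1:\delta_{k+1}<G(x_n,\theta)\le\delta_k\}.$$
Let $n\in I_k$. By (2.5) and (H2), $x_n\notin H_n$. In view of (H1), we may define
$$e_n=M\frac{Jx_n-Ju_n}{\|Jx_n-Ju_n\|}\in B_M .$$
For every $z\in H_n$, (2.2), (H2) and (2.5) give
$$\langle x_n-z,e_n\rangle\ge M\operatorname{dist}(x_n,H_n)\ge\frac\kappa2G(x_n,\theta)\ge\frac\kappa4\delta_k. \tag{2.7}$$
This applies to every later iterate and to every point of $\mathcal F$. Using the latter and (2.4), we obtain
$$\langle x-x_n,e_n\rangle\le M\operatorname{dist}(x,\mathcal F)\le G(x,\theta)\qquad(x\in X).$$
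Consequently,
$$G(x_n,\theta+e_n)=\sup_{x\in X}\big[G(x_n,\theta)-G(x,\theta)+\langle x-x_n,e_n\rangle\big]\le\delta_k .$$
Thus every finite subset of $I_k$, in increasing order, gives a $\delta_k$-chain at $\theta$ with $\lambda=\kappa/4$. Lemma 1.4 provides Borel functions $w_k$ such that
$$\#I_k\le w_k(\theta),\qquad\mathbb E\,w_k\le A .$$

Finally, we derive the four conclusions. If $\phi(p,x_n)>2\delta_L$, then (2.6) places all of $1,\dots,n$ in $I_0\cup\dots\cup I_{L-1}$. Hence
$$n_L\le\sum_{k<L}\#I_k\le\sum_{k<L}w_k. \tag{2.8}$$
This proves (a). Markov's inequality with $L=\lfloor\eta n/A\rfloor$ proves (b).

The series $\sum_{k\ge2}w_k/(k\log^\gamma k)$ has finite mean, so it converges almost everywhere. Kronecker's lemma and (2.8) then give $n_L=o(L\log^\gamma L)$ almost everywhere. For $L=\lceil2n/\log^\gamma n\rceil$ we get $n_L<n$ when $n$ is large. This proves (c).

For (d), Fatou's lemma shows that, for almost every $\theta$, all $w_k(\theta)$ are finite and there is an integer $m\ge1$ with $w_k(\theta)\le m$ for infinitely many $k$. Fix such $\theta$ and $m$. Let $\Delta$ be the set of those $\delta>0$ for which a $\delta$-chain at $\theta$ of length $m+1$ exists. By the Tarski–Seidenberg theorem [22], $G$ and $\Delta$ are semialgebraic. Thus $\Delta$ is a finite union of points and intervals.

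The set $\Delta$ omits infinitely many $\delta_k$, so it omits all sufficiently small positive numbers. Hence $\#I_k\le m$ for all large $k$. By (2.8), $n_L\le mL+O(1)$, which proves (d). □

**Remark 2.2.** Condition (H1) is automatic when $\dim E=d$ and $V=E^*$. The proof also allows additional cuts: $C_{n+1}$ may be any closed convex set with $\mathcal F\subset C_{n+1}\subset C_n\cap H_n$.

The order $L$ in (a) cannot be improved. Indeed, $E=C=\mathbb R$, $f=0$, $N=1$, $T_1=0$ and $\alpha_{n,0}=\alpha_{n,1}=\frac12$ give $x_{n+1}=\frac34x_n$ for $n\ge1$.

We now derive (H2) from the usual error bound.

**Corollary 2.3.** *Let $E,C,f$ and $T_i$ be as in Theorem 2.1, with $\dim E=d$ and $V=E^*$. Suppose that there are $\mu,\nu>0$ such that*
$$\langle x-y,Jx-Jy\rangle\ge\mu\|x-y\|^2,\qquad\|Jx-Jy\|\le\nu\|x-y\|\qquad(x,y\in E),$$
*as is the case in a Euclidean space. Suppose also that for each bounded subset of $C$ there is $\Gamma>0$ such that, on that subset,*
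$$\operatorname{dist}(x,\mathcal F)\le\Gamma\Big(\|x-S_ax\|+\sum_{i=1}^N\|x-T_ix\|\Big). \tag{2.9}$$
*Then, for all $\bar x\in E$ and $\sigma>0$, conditions* (H1) *and* (H2) *hold with some $\kappa>0$. In particular, the mean number of iterations after which $\|x_n-\Pi_{\mathcal F}x_0\|$ stays at most $\varepsilon$ is $O(\log(1/\varepsilon))$ as $\varepsilon\downarrow0$.*

**Proof.** Integration along a segment gives $\phi(x,y)\ge\mu\|x-y\|^2$. The conditions on the parameters give $b=\inf_{n,i}\alpha_{n,i}>0$. The inclusion $x_n\in X$ was proved without (H2), so we may fix $\Gamma$ for the set $C\cap X$.

Omit the index $n$. Assume that $\delta=\operatorname{dist}(x,\mathcal F)>0$, and let $s$ be the largest of the numbers $\|u-y\|$ and $\|y-T_ix\|$, $0\le i\le N$. Apply (2.1) and (2.2) at the point of $\mathcal F$ nearest to $x$. This gives
$$\mu bs^2\le2\delta\|Jx-Ju\|. \tag{2.10}$$

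We have $\|x-T_ix\|\le2s$ and $\|x-u\|\le2s$. Also $u=S_ay'$, where $Jy'=Ju+(a/r)(Jy-Ju)$. By Lemma 1.3,
$$\mu\|S_ax-u\|\le\|Jx-Jy'\|\le3\nu s .$$
Hence (2.9) gives $\delta\le\Gamma's$, where $\Gamma'=\Gamma(2N+2+3\nu/\mu)$. From (2.2) and (2.10),
$$\operatorname{dist}(x,H)=\frac{\phi(x,u)}{2\|Jx-Ju\|}\ge\frac{\mu}{2\nu^2}\|Jx-Ju\|\ge\frac{\mu^2b}{4\nu^2\Gamma'^2}\,\delta .$$
This is (H2). The last assertion follows from Theorem 2.1(a). □

**Remark 2.4.** Let $E=C$ be Euclidean, let $f=0$, and let the $T_i$ be the projections onto closed convex sets whose relative interiors have a common point. Then (2.9) holds [23]. Thus Corollary 2.3 covers the best approximation problem for all such sets, however irregular their boundaries are.

The next theorem shows that semialgebraicity of $\mathcal F$ cannot simply be omitted from Theorem 2.1(d).

**Theorem 2.5.** *In the Euclidean plane there are a closed convex set $C$ and a continuous quasi-nonexpansive mapping $T:C\to C$ with the following properties.*

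(a) *$\operatorname{dist}(x,F(T))\le50\|x-Tx\|$ for all $x\in C$.*

(b) *For all anchors in a set of positive measure,* (Υ) *with $f=0$, $N=1$, $T_1=T$, $\alpha_{n,0}=\frac14$ and $\alpha_{n,1}=\frac34$ satisfies*
$$\limsup_{n\to\infty}\|x_n-P_{F(T)}x_0\|^{1/n}=1 .$$

**Proof.** *First, we construct the fixed point set.* Write points as $(z,t)$. Let $K_0$ be a large integer, and put $K_j=2^jK_0$ and $\varepsilon_j=4^{-K_j}$. Thus $\varepsilon_{j+1}=4^{-K_j}\varepsilon_j$.

We define concave piecewise affine functions $\psi_j$ whose slopes are all the multiples of $2^{-j}$ in $[0,1]$. Let $\psi_0(z)=\min(z,0)$. At a corner $P=(z_P,t_P)$ of $\psi_j$, with adjacent slopes $\beta$ and $\beta+2^{-j}$, use the local coordinates
$$Z=2^{-j}(z-z_P),\qquad Y=t-t_P-\beta(z-z_P).$$
The two edges at $P$ lie on $Y=\min(Z,0)$. Put
$$H_P(h,m)=\{Y\le h+mZ\},\qquad Q_j(h)=\{t\le\psi_j(z)+h\}.$$
By concavity, $Q_j(h)\subset H_P(h,m)$ for $0\le m\le1$.

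The hypograph of $\psi_{j+1}$ is obtained by intersecting $Q_j(0)$ with $H_P(-\varepsilon_{j+1},\frac12)$ for every corner $P$ of $\psi_j$. This replaces $P$ by two corners at $Z=\pm2\varepsilon_{j+1}$, called its *children*. Since $\varepsilon_{j+1}\le\varepsilon_j/4$, induction shows that every edge of $\psi_j$ has horizontal length at least $2^{j+1}\varepsilon_j$ and that the truncations do not overlap.

The limit $\psi=\lim_j\psi_j$ satisfies $0\le\psi_j-\psi\le2\varepsilon_{j+1}$. Put
$$F=\{t\le\psi(z)\},\qquad C=Q_0(\varepsilon_0).$$

*Next, we construct $T$.* For each corner $P$ of $\psi_j$ and each *stage* $k=0,\dots,K_j-1$, put $h=4^{-k}\varepsilon_j$. Mark the following points and assign a half-plane to each. The last column gives the vertical distance $v$ from the point to its half-plane.

| Point $(Z,Y)$ | Half-plane | $v$ |
|---|---|---|
| $(0,h)$ | $H_P(h/2,1)$ | $h/2$ |
| $(2^{i-1}h,h)$, $0\le i<k$ | $H_P(h/2,2^{-i-1})$ | $h/4$ |
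| $(2^{k-1}h,h)$ | $H_P(h/4,0)$ | $3h/4$ |
| $(0,h/2)$ | $H_P(h/4,0)$ | $h/4$ |
| $(-h/4,h/4)$ | $H_P(h/4,1)$ | $h/4$ |

Also mark the *exit point* $(0,\varepsilon_{j+1})$, and assign to it $H_P(0,\frac12)$. Here $v=\varepsilon_{j+1}$.

The marked points of $P$ are distinct, satisfy $|Z|\le\varepsilon_j/2$, and lie in $Q_j(\varepsilon_j)\setminus Q_{j+1}(\varepsilon_{j+1})$. It follows that all marked points are distinct, belong to $C\setminus F$, and have no accumulation point outside $F$.

For a marked point $q$, let $W_q$ be its half-plane lowered vertically by $v/3$. In each case $F\subset W_q$, and
$$\operatorname{dist}(q,F)\le6v,\qquad\operatorname{dist}(q,W_q)\ge\frac{4v}{3\sqrt2}.$$
We can therefore choose pairwise disjoint closed discs $O_q$, centered at $q$ and disjoint from $F$, on which $\operatorname{dist}(x,W_q)\ge\operatorname{dist}(x,F)/10$. We take them small enough to form a locally finite family outside $F$.

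Let $\chi_q$ be a continuous function with values in $[0,1]$, equal to $1$ at $q$ and to $0$ outside $O_q$. Define
$$Tx=(1-\chi_q(x))P_Fx+\chi_q(x)(2P_{W_q}x-x)\qquad(x\in C\cap O_q),$$
and put $Tx=P_Fx$ elsewhere in $C$.

Each reflection moves points in a direction $(s,-1)$ with $0\le s\le1$, so $T(C)\subset C$. We have $\|Tx-w\|\le\|x-w\|$ for $w\in F$. This gives continuity at the points of $F$, and continuity elsewhere follows from local finiteness. Moreover,
$$\langle x-Tx,x-P_Fx\rangle\ge\tfrac1{50}\operatorname{dist}(x,F)^2 .$$
Hence $F(T)=F$, and (a) holds.

If $x_n=q$ is marked, then $u_n=q+\frac32(P_{W_q}q-q)$. This is the reflection of $q$ in the boundary of its assigned half-plane. Thus $H_n$ is exactly that half-plane.

*Next, we choose the anchors.* For a corner $P$ of $\psi_j$, let $D_P$ be the closed disc with center $P$ and radius $R_j=2^{j+1}\varepsilon_j$. It contains the marked points of $P$ and the discs of both children. Let $\Omega$ be the open disc with center $(-1,2)$ and radius $\frac14$. For $x_0=(z_0,t_0)\in\Omega$ and $x=(z,t)\in D_P$, put
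$$s(x)=\frac{z-z_0}{t_0-t}\in(0,1),\qquad m_P(x)=2^j(s(x)-\beta).$$
The vector $x_0-x$ is a positive multiple of $(-s(x),1)$. The normal cone criterion for projections therefore gives the following rule.

(∗) Suppose that $x\in C_n\cap D_P$ lies on the boundaries of two half-planes $H_P(h',m')$ and $H_P(h'',m'')$ that contain $C_n$. If $m'<m_P(x)<m''$, then $x=P_{C_n}x_0$.

Call $x_0\in\Omega$ *regular* if, for every $j$ and every corner $P$ of $\psi_j$, the function $m_P$ omits on $D_P$ the values $0$ and $2^{-i}$, $0\le i\le K_j$. For a regular anchor, $m_P$ stays on one side of each of these values throughout $D_P$.

Each value excludes a strip of anchors of width $2R_j$. The excluded area in $\Omega$ is thus at most
$$\sum_{j\ge0}2^j(K_j+2)R_j .$$
For large $K_0$ this is less than the area of $\Omega$. Hence the regular anchors have positive measure. Fix one of them.

*Next, we follow the iteration.* Say that step $n$ is in *state* $(P,h)$, where $P$ is a corner of $\psi_j$, if $x_n$ has local coordinates $(0,h)$, $0<m_P<1$ on $D_P$, and
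$$Q_j(h)\subset C_n\subset H_P(h,0)\cap H_P(h,1).$$
Step $1$ is in state $((0,0),\varepsilon_0)$.

Suppose that the state is $(P,h)$, with $h=4^{-k}\varepsilon_j$ and $k<K_j$. Each point in the following list lies in $Q_j(h)$ and in the half-planes already used during the stage. Thus (∗) identifies it as the next iterate.

1. The cut $H_P(h/2,1)$ leads to $(h/2,h)$.
2. At $(2^{i-1}h,h)$ with $i<k$, the cut $H_P(h/2,2^{-i-1})$ leads to $(2^ih,h)$ if $m_P<2^{-i-1}$, and to $(0,h/2)$ otherwise.
3. At $(2^{k-1}h,h)$ or $(0,h/2)$, the cut $H_P(h/4,0)$ leads to $(-h/4,h/4)$.
4. The cut $H_P(h/4,1)$ then leads to $(0,h/4)$.

All these half-planes contain $Q_j(h/4)$, so the new state is $(P,h/4)$.

After $K_j$ stages the exit point is reached. The boundary of its half-plane contains the new edge of $\psi_{j+1}$ raised by $\varepsilon_{j+1}$. The next state is therefore $(P',\varepsilon_{j+1})$ for a child $P'$ of $P$. It is the child with the smaller slopes if $m_P<\frac12$, and the other child if $m_P>\frac12$. Record the digit $0$ in the first case and $1$ in the second. The iteration thus selects corners $P_0,P_1,\dots$ and a binary sequence.

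*Finally, we estimate the speed.* The anchors that select a given corner $P$ of $\psi_j$ satisfy $\beta<s(P)<\beta+2^{-j}$. They therefore lie in a part of $\Omega$ of area at most $5\cdot2^{-j}$. For fixed $r$, the proportion of binary words of length $j$ without $r$ consecutive zeros tends to $0$. Hence, for almost every regular anchor, the binary sequence contains arbitrarily long runs of zeros.

Fix such an anchor and an integer $r\ge1$. For infinitely many $j$ with $K_j>r$, the $r$ digits following $P_j$ are zero. For these $j$ we have $m_{P_j}<2^{-r}$ on $D_{P_{j+r}}$, and hence on $D_{P_j}$ by regularity. Every stage $k\ge r$ at $P_j$ then takes at least $r$ steps. So the exit point of $P_j$ is reached at a step $n\ge r(K_j-r)$. At that step,
$$\|x_n-P_Fx_0\|\ge\operatorname{dist}(x_n,F)\ge\frac{\varepsilon_{j+1}}{\sqrt2}=\frac{16^{-K_j}}{\sqrt2}.$$
The upper limit in (b) is therefore at least $16^{-1/r}$. Since $r$ is arbitrary and $\{x_n\}$ is bounded, it equals $1$. □

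We close with two further consequences of Lemma 1.4. Neither needs an error bound. In both, $E=V=\mathbb R^d$ is Euclidean.

**Corollary 2.6.** *Let $D\subset\mathbb R^d$ be nonempty and compact. Let $h:\mathbb R^d\to\mathbb R$ be convex, with all subgradients at points of $D$ bounded in norm by $\Lambda$. For $\theta\in B_\sigma$, apply Kelley's method to $h_\theta=h-\langle\cdot,\theta\rangle$:*
$$x_1\in D,\qquad e_n\in\partial h_\theta(x_n),\qquad x_{n+1}\in\operatorname*{argmin}_{x\in D}\ \max_{i\le n}\big[h_\theta(x_i)+\langle x-x_i,e_i\rangle\big].$$
*All choices may be arbitrary. For every integer $L\ge0$, the mean number of indices $n$ with*
$$h_\theta(x_n)-\min_Dh_\theta>2^{-L}(\Lambda+\sigma)\operatorname{diam}D$$
*is at most $c(d,\frac12)(2+\Lambda/\sigma)^dL$.*

**Proof.** Take $X=D$, $g=h$ and $M=\Lambda+\sigma$. The subgradient inequality gives
$$G(x_i,\theta+e_i)=0,\qquad G(x_i,\theta)\le M\operatorname{diam}D .$$
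Each model lies below $h_\theta$. Hence, for $i<j$,
$$h_\theta(x_i)+\langle x_j-x_i,e_i\rangle\le\min_Dh_\theta. \tag{2.11}$$
Equivalently, $\langle x_i-x_j,e_i\rangle\ge G(x_i,\theta)$. Any finite set of indices with $\delta/2<G(x_i,\theta)\le\delta$ therefore gives a $\delta$-chain with $\lambda=\frac12$. Apply Lemma 1.4 with $\delta=2^{-k}M\operatorname{diam}D$, $0\le k<L$, and add the bounds. □

**Corollary 2.7.** *Let $D\subset\mathbb R^d$ be compact and convex, with diameter $M>0$. Fix $\bar b\in\mathbb R^d$, and put $b=\bar b+\theta$ for $\theta\in B_\sigma$. Starting from $s_0\in D$, consider the fully corrective Frank–Wolfe method*
$$z_n=P_{\operatorname{conv}\{s_0,\dots,s_{n-1}\}}b,\qquad s_n\in\operatorname*{argmax}_{s\in D}\langle s,b-z_n\rangle .$$
*For every integer $L\ge0$, the mean number of indices $n$ with $\|z_n-P_Db\|^2>2^{1-L}M^2$ is at most $c(d,\frac12)(1+M/\sigma)^dL$.*

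**Proof.** Take $X=\bar b+B_\sigma-D$ and
$$g(y)=\tfrac12\|y\|^2+\max_{s\in D}\langle y,s-\bar b\rangle .$$
The function $g_\theta=g-\langle\cdot,\theta\rangle$ is $1$-strongly convex, and its minimizer is $b-P_Db\in X$. At $y_i=b-z_i\in X$ it has the subgradient $e_i=s_i-z_i\in B_M$. Hence
$$G(y_i,\theta+e_i)=0,\qquad\tfrac12\|z_i-P_Db\|^2\le G(y_i,\theta)\le M^2 .$$
In the same way, $y_j$ minimizes the model
$$y\mapsto\tfrac12\|y\|^2+\max_{0\le i<j}\langle y,s_i-b\rangle .$$
This model lies below $g_\theta$. For $1\le i<j$ it lies above $g_\theta(y_i)+\langle\cdot-y_i,e_i\rangle$. Thus the analogue of (2.11) holds, and we conclude as before with $\delta=2^{-k}M^2$. □

**Remark 2.8.** In fixed dimension, these results replace the polynomial dependence on $1/\varepsilon$ in bounds such as Theorem P and [12, Proposition 1] by a logarithmic dependence on average. They are not bounds for every instance. The constant $c(d,\lambda)$ is $\exp(O(d\log d))$ for fixed $\lambda$, and we do not claim that the dependence on $d$, $\kappa$ or $\sigma$ is optimal. Nothing is asserted for (Υ) when (H1) or (H2) fails.
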